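\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Mixed-Difference Bound\\[0.2cm]
for the Schr\"odinger--F\"ollmer Sampler}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Schr\"odinger--F\"ollmer sampler is an Euler scheme with step $\Delta$ whose drift is
estimated from $N$ Gaussian samples. Ruzayqat, Beskos, Crisan, Jasra and Kantas built an unbiased
estimator on it. Their main theorem says that the mixed difference, taken between two consecutive
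step sizes and between the estimated and exact drifts, has mean square $\mathcal{O}(\Delta/N)$.
We give a short, self-contained proof under the same assumption. Once the Brownian path is fixed,
the exact-drift scheme and $\sqrt N$ times the Monte Carlo error together form one Euler scheme in
a Hilbert space, with a drift that is Lipschitz uniformly in $N$ on the region visited. The theorem
is then the elementary comparison of two step sizes for that scheme. With a separate argument, the
same formulation gives the rate $\mathcal{O}(\Delta^2/N)$ that those authors conjectured.
\end{abstract}

\section{Introduction}

Suppose that we wish to integrate a function $\varphi$ against a positive probability density $\pi$
on $\R^d$. Write $\phi$ for the standard Gaussian density and put $f=\pi/\phi$. If $W$ is a
$d$-dimensional Brownian motion and $f$ is sufficiently regular, then the solution of
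\begin{equation}\label{eq:sde}
dX_t=b(X_t,t)\,dt+dW_t,\qquad X_0=0,\qquad b(x,t)=\nabla\log\E[f(x+W_{1-t})],
\end{equation}
has law $\pi$ at time $1$; see \cite{follmer,huang}. The Schr\"odinger--F\"ollmer sampler (SFS) of
\cite{huang,jiao} applies the Euler--Maruyama method to \eqref{eq:sde}, here with step
$\Delta_l=2^{-l}$, and replaces $b$ by a ratio of two averages over $N$ Gaussian samples. Each of
these approximations introduces a bias.

Ruzayqat, Beskos, Crisan, Jasra and Kantas \cite{rbcjk} remove both biases by randomizing $l$ and
$N$, following \cite{jly,mcleish,rhee}. The variance of their estimator is governed by the mixed
difference
\begin{equation}\label{eq:mixed}
\big(X_1^{l,N}-X_1^{l-1,N}\big)-\big(X_1^{l}-X_1^{l-1}\big),
\end{equation}
where $X^{l,N}$ and $X^l$ are the schemes with the estimated and the exact drift. Their main result,
\cite[Theorem 3.1]{rbcjk}, bounds the mean square of \eqref{eq:mixed} by $C\Delta_l/N$. Its proof
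follows the four schemes through nine lemmata. It uses a six-term identity for double differences of
ratios from \cite{mlpf}, fourth-moment estimates, and strong error bounds for Euler schemes. We know
of no other proof. Later analyses of the SFS \cite{lin,wz,wztv} obtain better rates than
\cite{huang,jiao}, but their bounds are sums of a discretization error and a Monte Carlo error,
whereas \eqref{eq:mixed} requires a product. Hutzenthaler and Nguyen \cite{hn} prove product bounds
for perturbations of the starting point, also by a Gr\"onwall argument on four processes.

This article contains the following.
\begin{enumerate}
\item A proof of \cite[Theorem 3.1]{rbcjk} from one lemma and two one-step recursions. It uses only
second moments, and no result from the theory of stochastic differential equations.
\item A derivation in a few lines of the version for test functions, \cite[Proposition 3.1]{rbcjk}.
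\item As a supplement, the bound $C\Delta_l^2/N$ conjectured in \cite[Remark 3.1]{rbcjk}, with no
additional assumption. Items 1 and 2 do not depend on it.
\end{enumerate}
The simplification in item 1 comes from a change of variable. Put $R^l=\sqrt N(X^{l,N}-X^l)$, so
that \eqref{eq:mixed} equals $(R_1^l-R_1^{l-1})/\sqrt N$. We fix the Brownian path and regard
$R^l_t$ as a point in the $L^2$ space of the Gaussian samples. Then $(X^l,R^l)$ is itself an Euler
scheme, and the rate in $N$ is absorbed into the Lipschitz constant of its drift. That constant is
bounded uniformly in $N$ because the derivative of a sample average is again a sample average.
Appending a perturbation to the state is familiar from the study of pathwise sensitivities (see
\cite{giles}), and the comparison of two step sizes is classical (see, for example,
\cite[Section 4]{jk}). What we add is the choice of state and norm that makes this comparison
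sufficient.

Section \ref{sec:algo} defines the schemes and makes the change of variable. Section
\ref{sec:theory} proves the bounds. The lemma needed for item 1 is in Appendix \ref{app:main}, and
the one needed for item 3 is in Appendix \ref{app:sharp}.

\section{Algorithm}\label{sec:algo}

\subsection{The Coupled Euler--Maruyama Schemes}

We write $|\cdot|$ for the Euclidean norm of a vector or an array, and $D$ for the derivative. Up to
equivalence of norms, the following is assumption (A1) of \cite{rbcjk}.
\begin{itemize}
\item[(\textbf{A1})] The functions $f$, $\nabla f$ and $\nabla^2f$ are bounded and Lipschitz on
$\R^d$, and $\inf f>0$.
\end{itemize}
The letter $C$ stands for finite non-random constants that depend only on $d$, on the bounds in
(A1) and, where one is present, on the test function.

Let $Z,Z^1,\dots,Z^N$ be independent $\mathcal{N}_d(0,I)$ variables, independent of $W$. For
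$u=(x,s)\in\R^d\times\R$ define
$$
B(u)=\frac{\E[\nabla f(x+sZ)]}{\E[f(x+sZ)]},\qquad
\hat B(u)=\frac{\frac1N\sum_{i=1}^N\nabla f(x+sZ^i)}{\frac1N\sum_{i=1}^Nf(x+sZ^i)}.
$$
With $s_t=\sqrt{1-t}$, the drift in \eqref{eq:sde} is $b(x,t)=B(x,s_t)$. For $l\in\N_0$, both
schemes start at $0$ and satisfy, for $t\in\{0,\Delta_l,\dots,1-\Delta_l\}$,
\begin{align*}
X^l_{t+\Delta_l}&=X^l_t+\Delta_l\,B(X^l_t,s_t)+W_{t+\Delta_l}-W_t,\\
X^{l,N}_{t+\Delta_l}&=X^{l,N}_t+\Delta_l\,\hat B(X^{l,N}_t,s_t)+W_{t+\Delta_l}-W_t.
\end{align*}
As in \cite[Section 3.1]{rbcjk}, the same $W$ and the same $Z^1,\dots,Z^N$ serve at all times and
all levels.

\subsection{The Rescaled Error as an Euler Scheme}

For a random vector $\xi$ put
$$
\|\xi\|_Z=\E\big[|\xi|^2\,\big|\,W\big]^{1/2},\qquad \|\xi\|=\E\big[|\xi|^2\big]^{1/2}.
$$
The first norm integrates over $Z^1,\dots,Z^N$ only, and $\|\xi\|^2=\E[\|\xi\|_Z^2]$. Let $H$ be the
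space of square-integrable $\R^d$-valued functions of $(Z^1,\dots,Z^N)$, with norm $\|\cdot\|_Z$.
For $(x,s)\in\R^{d+1}$ and $r\in H$ define
$$
F(x,s,r)=\sqrt N\,\big\{\hat B(x+r/\sqrt N,s)-B(x,s)\big\}\in H.
$$

Fix the path of $W$. Then $X^l_t$ is a non-random point of $\R^d$, and
$R^l_t=\sqrt N(X^{l,N}_t-X^l_t)$ is an element of $H$. Subtracting the two schemes gives
\begin{equation}\label{eq:R}
R^l_{t+\Delta_l}=R^l_t+\Delta_l\,F(X^l_t,s_t,R^l_t),\qquad R_0^l=0.
\end{equation}
Hence $Y^l_t=(X^l_t,s_t,R^l_t)$ is an Euler scheme in $\R^{d+1}\times H$:
\begin{equation}\label{eq:Y}
Y^l_{t+\Delta_l}=Y^l_t+\Delta_l\,G(Y^l_t)+V_{t+\Delta_l}-V_t,\qquad Y^l_0=(0,1,0).
\end{equation}
Here $G(x,s,r)=\big(B(x,s),0,F(x,s,r)\big)$ and $V_t=(W_t,s_t,0)$, and neither depends on $l$.

\section{Theoretical Results}\label{sec:theory}

\subsection{The Mixed-Difference Bound}

The next statement is \cite[Theorem 3.1]{rbcjk}.

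\begin{theorem}\label{thm:main}
Under (A1), there is a constant $C$ such that, for all $l,N\geq1$,
$$
\E\Big[\big|\big(X_1^{l,N}-X_1^{l-1,N}\big)-\big(X_1^{l}-X_1^{l-1}\big)\big|^2\Big]
\leq\frac{C\Delta_l}{N}.
$$
\end{theorem}

\begin{proof}
Lemma \ref{lem:main} gives $\|F(u,r)\|_Z\leq C(1+\|r\|_Z)$, so by \eqref{eq:R},
$$
1+\|R^l_{t+\Delta_l}\|_Z\leq(1+C\Delta_l)\big(1+\|R^l_t\|_Z\big).
$$
Thus, with $\rho=e^C$, at every level and for every Brownian path the scheme \eqref{eq:Y} stays in
$$
\mathsf S=\{(x,s,r)\in\R^{d+1}\times H:\ \|r\|_Z\leq\rho\}.
$$
By the same lemma, $G$ is bounded and Lipschitz on $\mathsf S$ for the norm $\|\cdot\|_Z$, with
constants that do not depend on $N$.

Write $\Delta=\Delta_l$, $n=1/(2\Delta)$, $t_k=2k\Delta$ and $e_k=Y^l_{t_k}-Y^{l-1}_{t_k}$. Subtract
one coarse step from two fine steps. The increments of $V$ cancel, leaving
\begin{equation}\label{eq:two}
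e_{k+1}=e_k+2\Delta\big\{G(Y^l_{t_k})-G(Y^{l-1}_{t_k})\big\}+\Delta\,\xi_k,\qquad
\xi_k=G(Y^l_{t_k+\Delta})-G(Y^l_{t_k}).
\end{equation}
Since $\|W_{t+\Delta}-W_t\|=\sqrt{d\Delta}$ and $|s_{t+\Delta}-s_t|\leq\sqrt\Delta$, we have
$\|\xi_k\|\leq C\|Y^l_{t_k+\Delta}-Y^l_{t_k}\|\leq C\sqrt\Delta$. Therefore
$$
\|e_{k+1}\|\leq(1+C\Delta)\|e_k\|+C\Delta^{3/2},\qquad e_0=0,
$$
and $n$ iterations give $\|e_n\|\leq C\sqrt\Delta$. The last component of $e_n$ is
$R^l_1-R^{l-1}_1$, which is $\sqrt N$ times \eqref{eq:mixed}.
\end{proof}

The variance analysis in \cite{rbcjk} uses the following consequence, which is Proposition 3.1
there. We do not need $\varphi$ itself to be bounded.

\begin{prop}\label{prop:test}
Let (A1) hold and let $\varphi:\R^d\to\R$ have a bounded Lipschitz gradient. There is a constant $C$
such that, for all $l,N\geq1$,
$$
\E\Big[\Big(\big(\varphi(X_1^{l,N})-\varphi(X_1^{l-1,N})\big)
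-\big(\varphi(X_1^{l})-\varphi(X_1^{l-1})\big)\Big)^2\Big]\leq\frac{C\Delta_l}{N}.
$$
\end{prop}

\begin{proof}
The function $\Psi(x,s,r)=\sqrt N\{\varphi(x+r/\sqrt N)-\varphi(x)\}$ satisfies
$|\nabla_x\Psi|\leq C|r|$ and $|\nabla_r\Psi|\leq C$. Hence
$\|\Psi(y)-\Psi(y')\|_Z\leq C\|y-y'\|_Z$ for $y,y'\in\mathsf S$. The expectation in the statement
equals $\|\Psi(Y^l_1)-\Psi(Y^{l-1}_1)\|^2/N$, so it is at most $C\|e_n\|^2/N$.
\end{proof}

\subsection{A Sharper Rate}

The proof of Theorem \ref{thm:main} adds up the norms of the $\xi_k$. As usual for additive noise,
one gains half an order by using the cancellation between them.

\begin{theorem}\label{thm:sharp}
Theorem \ref{thm:main} and Proposition \ref{prop:test} remain true, under the same hypotheses, with
$C\Delta_l^2/N$ in place of $C\Delta_l/N$.
\end{theorem}

\begin{proof}
We keep the notation above. It is enough to show that
\begin{equation}\label{eq:sums}
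\Big\|\sum_{j<k}\xi_j\Big\|\leq C\qquad\text{for all }k\leq n.
\end{equation}
Indeed, summing \eqref{eq:two} then gives $\|e_k\|\leq C\Delta\sum_{j<k}\|e_j\|+C\Delta$. The
discrete Gr\"onwall inequality yields $\|e_n\|\leq C\Delta$, and both claims follow as before.

Let $\mathcal F_k$ be generated by $Z^1,\dots,Z^N$ and $(W_t)_{t\leq t_k}$, and put
$$
Y'_k=Y^l_{t_k}+(W_{t_k+\Delta}-W_{t_k},0,0)\in\mathsf S,\qquad
\zeta_k=G(Y'_k)-G(Y^l_{t_k}),\qquad \bar\zeta_k=\E[\zeta_k\,|\,\mathcal F_k].
$$
We split $\xi_k=(\xi_k-\zeta_k)+(\zeta_k-\bar\zeta_k)+\bar\zeta_k$. First,
$$
\|\xi_k-\zeta_k\|\leq C\|Y^l_{t_k+\Delta}-Y_k'\|\leq C(\Delta+s_{t_k}-s_{t_k+\Delta}),
$$
and these bounds sum to at most $C$, because $s_t$ decreases from $1$ to $0$. Second, the variables
$\zeta_k-\bar\zeta_k$ are martingale differences of norm at most $\|\zeta_k\|\leq C\sqrt\Delta$. By
orthogonality, their partial sums have norm at most $C\sqrt{n\Delta}\leq C$. Third, define
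\begin{equation}\label{eq:A}
Ah(x,s)=\int_{\R^d}\big\{h(x+\sqrt\Delta z,s)-h(x,s)\big\}\phi(z)\,dz.
\end{equation}
As $W_{t_k+\Delta}-W_{t_k}$ is independent of $\mathcal F_k$,
$$
\bar\zeta_k=\Big(AB(X^l_{t_k},s_{t_k}),\ 0,\
\sqrt N\big\{A\hat B(X^{l,N}_{t_k},s_{t_k})-AB(X^l_{t_k},s_{t_k})\big\}\Big).
$$
Lemma \ref{lem:sharp} now gives
$\sum_{k<n}\|\bar\zeta_k\|\leq C\sum_{k<n}\Delta/s_{t_k}\leq C\int_0^1(1-t)^{-1/2}\,dt$. This proves
\eqref{eq:sums}.
\end{proof}

\begin{rem}
The integrability of $(1-t)^{-1/2}$ is also used by Wang and Zhang \cite{wz} to obtain order one in
the step size for the SFS. Theorem \ref{thm:sharp} leaves the rate in $N$ unchanged, so it does not
remove the obstacle to finite expected cost described in \cite[Remark 3.1]{rbcjk}.
\end{rem}

\appendix

\section{Technical Result for Theorem \ref{thm:main}}\label{app:main}

In the lemma below, $r$ may depend on $Z^1,\dots,Z^N$ in any way. The bound \eqref{eq:growth} plays
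the role of \cite[Lemmata A.1--A.2]{rbcjk}. It comes out of the same computation as \eqref{eq:lip}.

\begin{lem}\label{lem:main}
Under (A1), $B$ is bounded and Lipschitz on $\R^{d+1}$. Moreover, there is a constant $C$ such that,
for all $N\geq1$, $u,u'\in\R^{d+1}$ and $r,r'\in H$,
\begin{align}
\|F(u,r)\|_Z&\leq C(1+\|r\|_Z),\label{eq:growth}\\
\|F(u,r)-F(u',r')\|_Z&\leq C(1+\|r\|_Z)\,|u-u'|+C\|r-r'\|_Z.\label{eq:lip}
\end{align}
\end{lem}

\begin{proof}
Put $g=(f,\nabla f)$ and $\Phi(a,v)=v/a$. Then $B=\Phi\circ m$ and $\hat B=\Phi\circ\hat m$, where
$$
m(x,s)=\E[g(x+sZ)],\qquad \hat m(x,s)=\frac1N\sum_{i=1}^Ng(x+sZ^i).
$$
Both $m$ and $\hat m$ take values in a fixed compact convex subset of $\{a>0\}$, on which $\Phi$ and
$D\Phi$ are bounded and Lipschitz.

Let $\psi(u,z)=\big(g(x+sz),\,Dg(x+sz),\,Dg(x+sz)z\big)$, which lists $g(x+sz)$ and its derivatives
in $u=(x,s)$. Put $\kappa(z)=1+|z|$. As $g$ and $Dg$ are bounded and Lipschitz,
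$$
|\psi(u,z)|\leq C\kappa(z),\qquad
|\psi(u+(y,0),z)-\psi(u,z)|\leq C\kappa(z)\min\{|y|,1\}.
$$
The first bound shows that $(m,Dm)(u)=\E[\psi(u,Z)]$ and that this is bounded. Hence $B$ is bounded
and Lipschitz.

Likewise $(\hat m,D\hat m)(u)$ is the sample average of the $\psi(u,Z^i)$. Let
$\hat u=(x+r/\sqrt N,s)$ and $\hat\kappa=\frac1N\sum_i\kappa(Z^i)$. By the second bound, moving from
$u$ to $\hat u$ changes this average by at most $C\hat\kappa\min\{|r|/\sqrt N,1\}$. Writing
$\hat\kappa=\E\hat\kappa+(\hat\kappa-\E\hat\kappa)$, we obtain
\begin{align*}
T&:=\big|(\hat m,D\hat m)(\hat u)-(m,Dm)(u)\big|\\
&\phantom{:}\leq\frac{C|r|}{\sqrt N}+C|\hat\kappa-\E\hat\kappa|
+\Big|\frac1N\sum_{i=1}^N\psi(u,Z^i)-\E[\psi(u,Z)]\Big|.
\end{align*}
Since $u$ is non-random, the last two terms are errors of averages of i.i.d.\ variables with bounded
variance. So $\sqrt N\,\|T\|_Z\leq C(1+\|r\|_Z)$.

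For each value of $(Z^1,\dots,Z^N)$, the definition of $F$ and the chain rule give
\begin{align*}
F(u,r)/\sqrt N&=\Phi(\hat m(\hat u))-\Phi(m(u)),\\
D_uF(u,r)/\sqrt N&=D\Phi(\hat m(\hat u))\big\{D\hat m(\hat u)-Dm(u)\big\}
+\big\{D\Phi(\hat m(\hat u))-D\Phi(m(u))\big\}Dm(u).
\end{align*}
Both right-hand sides are bounded by $CT$. Hence, for every $u$,
$$
\|F(u,r)\|_Z+\|D_uF(u,r)\|_Z\leq C(1+\|r\|_Z).
$$
This contains \eqref{eq:growth}. Integrating $D_uF$ along the segment from $u$ to $u'$ and using
Minkowski's inequality gives \eqref{eq:lip} for $r'=r$. Finally, $g$ and $\Phi$ are Lipschitz, so
$\hat B$ is $C$-Lipschitz in $x$, and $|F(u',r)-F(u',r')|\leq C|r-r'|$.
\end{proof}

\section{Technical Result for Theorem \ref{thm:sharp}}\label{app:sharp}

This appendix is used only for the sharper rate. The last step of the proof is a discrete Girsanov
transformation, a standard device for Euler schemes with irregular drift (see, for example,
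\cite{mt}). Here it separates the trajectory from the samples that define its drift.

\begin{lem}\label{lem:sharp}
Let (A1) hold, and let $A$ be given by \eqref{eq:A} with $\Delta=\Delta_l$. There is a constant $C$
such that, for all $l,N\geq1$ and $t\in\{0,\Delta,\dots,1-\Delta\}$,
$$
\|AB(X^l_t,s_t)\|+\sqrt N\,\big\|A\hat B(X^{l,N}_t,s_t)-AB(X^l_t,s_t)\big\|\leq\frac{C\Delta}{s_t}.
$$
\end{lem}

\begin{proof}
We fix $s=s_t\in(0,1]$, omit it from the notation, and take derivatives in $x$ only. Since
$\int z\phi(z)\,dz=0$, any $h$ with a Lipschitz derivative satisfies
\begin{equation}\label{eq:taylor}
Ah(x)=\int_{\R^d}\int_0^1\big\{Dh(x+\theta\sqrt\Delta z)-Dh(x)\big\}\sqrt\Delta z\;
d\theta\,\phi(z)\,dz.
\end{equation}
Put $q=(f,\nabla f,\nabla^2f)$, $M(x)=\E[q(x+sZ)]$ and $\hat M(x)=\frac1N\sum_iq(x+sZ^i)$. Then
$DB=\Gamma(M)$ and $D\hat B=\Gamma(\hat M)$, where $\Gamma(a,v,Q)=Q/a-vv^\top/a^2$. The maps $M$ and
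$\hat M$ are $C$-Lipschitz. They take values in a fixed compact convex subset of $\{a>0\}$, where
$\Gamma$ is smooth.

\emph{The exact drift.} Differentiating the Gaussian kernel gives
$DM(x)=s^{-1}\E[q(x+sZ)Z^\top]$, so $DM$ is $(C/s)$-Lipschitz. It is also bounded by $C$, because $M$
is $C$-Lipschitz. Thus $DB$ is $C$-Lipschitz and $D^2B=D\Gamma(M)DM$ is $(C/s)$-Lipschitz. Applying
\eqref{eq:taylor} to $B$ and to $DB$ gives $|AB|\leq C\Delta$ and $|D(AB)|=|A(DB)|\leq C\Delta/s$.
The proof of Theorem \ref{thm:main} showed that $\|R^l_t\|\leq\rho$, so
$$
\|AB(X^l_t)\|+\sqrt N\,\|AB(X^{l,N}_t)-AB(X^l_t)\|\leq C\Delta/s.
$$
It remains to prove that $\delta=\hat B-B$ satisfies $\|A\delta(X^{l,N}_t)\|\leq C\Delta/\sqrt N$.

\emph{The drift error at a fixed point.} We have $D\delta=J\,(\hat M-M)$, where
$J=\int_0^1D\Gamma(M+\theta(\hat M-M))\,d\theta$ is bounded by $C$ and is $C$-Lipschitz in $x$.
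Therefore
$$
|D\delta(x)-D\delta(x')|\leq C\big|(\hat M-M)(x)-(\hat M-M)(x')\big|
+C|x-x'|\,\big|(\hat M-M)(x')\big|.
$$
Each term on the right is the norm of an average of $N$ centred i.i.d.\ variables bounded by
$C|x-x'|$, so its fourth moment is at most $C|x-x'|^4/N^2$. By \eqref{eq:taylor} and Minkowski's
inequality,
\begin{equation}\label{eq:fixed}
\E\big[|A\delta(x)|^4\big]\leq C\Delta^4/N^2\qquad\text{for every }x\in\R^d.
\end{equation}

\emph{The drift error along the scheme.} Put $\beta_j=\hat B(W_{j\Delta},s_{j\Delta})$ and
$$
\Lambda=\prod_{0\leq j<t/\Delta}
\exp\Big(\beta_j\cdot(W_{(j+1)\Delta}-W_{j\Delta})-\tfrac12\Delta|\beta_j|^2\Big).
$$
Given $Z^1,\dots,Z^N$, each factor is the ratio of the Gaussian transition density of $X^{l,N}$ to
that of $W$, evaluated along $W$. Hence
$\E[|A\delta(X^{l,N}_t)|^2]=\E[\Lambda\,|A\delta(W_t)|^2]$. Given also the path of $W$ up to time
$j\Delta$, the square of the $j$-th factor has mean $e^{\Delta|\beta_j|^2}\leq e^{C\Delta}$, so
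$\E[\Lambda^2]\leq C$. As $W_t$ is independent of $\delta$, the Cauchy--Schwarz inequality and
\eqref{eq:fixed} give
$$
\E\big[|A\delta(X^{l,N}_t)|^2\big]\leq C\,\E\big[|A\delta(W_t)|^4\big]^{1/2}\leq C\Delta^2/N,
$$
as required.
\end{proof}

\end{document}
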